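\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\df}{df}

\title{A Total Variation Limit for De-biased Classifiers\\ in High-dimensional Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $L_1$-regularized linear classification of a two-class Gaussian mixture when the sample size and the dimension are proportional. The two classes may have different, non-diagonal covariance matrices. Huang and Zeng predicted by the replica method that, under a common covariance, a de-biased version of the classifier is asymptotically Gaussian. We prove a much stronger statement. If the de-biasing constants are drawn from an explicit log-concave density computed from the data, then the whole studentized vector is asymptotically standard Gaussian in total variation. The result covers both logistic regression and the support vector machine, and it needs neither sparsity nor a ridge term. It calibrates every procedure based on the null statistics, whatever their number. The conclusion fails if the random draw is replaced by the mode of the density.
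\end{abstract}

\noindent\textbf{\textit{Keywords---}} De-biased estimator; Gaussian mixture; $L_1$-regularization; Support vector machine; Total variation.

\section{Introduction}

When the number of features $p$ is comparable to the sample size $n$, classifiers are often fitted with an $L_1$ penalty. The fitted coefficients are biased and have an atom at zero, so their uncertainty is hard to assess. De-biasing adds a multiple of the score to the estimator, with the aim of recovering a signal plus Gaussian noise.

Huang and Zeng \cite{HZ} proposed such an estimator for Gaussian mixtures. Their Proposition 1 says that, under a common covariance, it has the same asymptotic distribution as a Gaussian vector whose parameters solve six nonlinear equations. Their derivation is a replica calculation for the empirical distribution of the coordinates, and they leave its proof open.

Several rigorous results are available for related questions. Mignacco et al.\ \cite{Mig} treat isotropic mixtures with a ridge penalty. Loureiro et al.\ \cite{Lou} allow general covariances and obtain the limits of pseudo-Lipschitz functions of the estimator, assuming strict convexity conditions and a unique solution of the nonlinear equations. Akhtiamov et al.\ \cite{Akh} extend the Gaussian min-max theorem to unequal covariances. Zhang et al.\ \cite{ZLTL} determine prediction moments for non-Gaussian data and smooth losses, and show that their equations have a unique solution. For de-biased estimators, Celentano et al.\ \cite{CMW} describe normalized Lipschitz statistics of the Lasso, and Bellec and Zhang \cite{BZ23} treat single contrasts. Bellec \cite{Bel} gives observable adjustments in single-index models with strongly convex penalties. Louart \cite{Lrt} proves a central limit theorem for linear functionals under a quadratic penalty.

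These results concern averages or low-dimensional projections. They do not determine the law of the full vector. A perturbation of Euclidean length one, spread over all coordinates, is invisible to them, yet it can change the null distribution of a sum of squares.

Our goal is the law of the full vector. We prove that it is asymptotically Gaussian in total variation, for equal or unequal class covariances and for smooth or hinge loss. The studentization is observable once the covariances are known. The new ingredient is the random de-biasing constant in (\ref{pi}). We know of no published limit theorem of this strength for regularized classifiers. The predictions of \cite{HZ} follow as a corollary, with error bounds.

The proof uses several existing ideas. Our auxiliary equations are the stationarity conditions of Gordon's problem \cite{Gor,TOH,Akh}. We compare them with the original problem by a change of variables of Kac--Rice type, which serves only as a tool; see \cite{Zhou,AMS} for related density computations. The nonlinear equations are solved through an infinite-dimensional convex program, as in \cite{CMW,BK}. We also use the second-order Stein formula \cite{BZ21} and, for the hinge loss, the idea of extracting a Bernoulli part \cite{DM}.

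Section 2 states the results. Section 3 explains how to compute the adjustment, and Section 4 shows why it is random. Section 5 discusses limitations. All proofs are in the Appendix.

\section{De-biased estimator and its limiting law}

We observe $(x_i,y_i)\in\R^p\times\{\pm1\}$ for $i\le n$, condition on the labels, and fit
\begin{equation}\label{fit}
\hat w\in\arg\min_{w\in\R^p}\Big\{\sum_{i=1}^nV\big(y_ix_i^Tw/\sqrt p\big)+\lambda\|w\|_1\Big\}.
\end{equation}
The sample consists of $m\in\{1,2\}$ groups $I_k$ of sizes $n_k=\alpha_kp$. The vectors $y_ix_i$ are independent, with law $N(\mu_k,\Sigma_k)$ for $i\in I_k$. The case $m=1$ is the setting of Proposition 1 of \cite{HZ}. For $m=2$ the groups are the two classes, each with its own mean and covariance. We let $p\to\infty$ under two assumptions.
\begin{itemize}
\item[(A)] For a constant $C_0$, the numbers $\alpha_k$, $\lambda$ and the eigenvalues of $\Sigma_k$ lie in $[1/C_0,C_0]$, and $\|\mu_k\|\le C_0$.
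\item[(V)] The loss is fixed. It is either the hinge loss $(1-t)_+$ or a \emph{smooth} loss. Smooth means that $V$ is nonnegative, convex and nonincreasing, that $V'(0)<0$, and that $V'$ is Lipschitz and is $C^1$ on each of finitely many closed intervals covering $\R$.
\end{itemize}
Logistic regression, distance-weighted discrimination and the squared hinge have smooth losses. None of the quantities in (A) needs to converge.

Let $S$ be the support of $\hat w$ and let $t_i=y_ix_i^T\hat w/\sqrt p$. By optimality, there are weights $u_i\in-\partial V(t_i)$ with
\[
\sigma:=p^{-1/2}\sum_iu_iy_ix_i\in\lambda\,\partial\|\hat w\|_1 .
\]
For the hinge loss these are the dual variables. Any measurable choice of $(\hat w,u)$ may be used. Write $\bar u_k$ for the mean of $u_i$ over $I_k$, and set
\begin{gather*}
\hat a_k^2=\frac1p\sum_{I_k}u_i^2,\qquad \hat\omega_k=\frac1p\sum_{I_k}u_i,\qquad \hat b_k^2=\frac{\hat w^T\Sigma_k\hat w}{p},\\
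\hat C_k=\frac1p\sum_{I_k}(u_i-\bar u_k)t_i,\qquad \hat D_k=\frac1p\sum_{I_k}(u_i-\bar u_k)^2 .
\end{gather*}
Put $H(\zeta)=\sum_k\zeta_k\Sigma_k$. Given the data, draw $\hat\zeta\in(0,\infty)^m$ from the density
\begin{equation}\label{pi}
\hat\pi(\zeta)\ \propto\ \det\big(H(\zeta)_{SS}\big)\,
\exp\Big\{-p\sum_k\frac{\hat b_k^2\zeta_k^2/2+\hat C_k\zeta_k}{\hat D_k}\Big\}.
\end{equation}
The de-biased estimator and its studentized noise are
\begin{equation}\label{Z}
\bar w=\hat w+H(\hat\zeta)^{-1}\sigma,\qquad
Z_k=\frac{\Sigma_k^{-1/2}}{\hat a_k}\Big\{\hat\zeta_k\Sigma_k\hat w+\frac1{\sqrt p}\sum_{I_k}u_i(y_ix_i-\mu_k)\Big\}.
\end{equation}
If some $\hat D_k$ vanishes, these objects may be defined arbitrarily. Otherwise, summing over $k$ gives the identity
\begin{equation}\label{rep}
\bar w=H(\hat\zeta)^{-1}\sum_k\big(\sqrt p\,\hat\omega_k\mu_k+\hat a_k\Sigma_k^{1/2}Z_k\big).
\end{equation}

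\begin{Proposition}\label{main}
Under (A) and (V), the vector $Z=(Z_1,\dots,Z_m)$ satisfies
\[
\sup_{B\subset\R^{mp}\ \mathrm{Borel}}\big|P(Z\in B)-P\{N(0,I_{mp})\in B\}\big|\longrightarrow0 .
\]
\end{Proposition}

The coefficients in (\ref{rep}) are asymptotically deterministic. To describe them, let $z_k\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ be independent. Given scalars $a_k,b_k,\zeta_k,q_k>0$ and $\omega_k,\rho_k\in\R$, define
\begin{align*}
w_*(z)&=\arg\min_w\Big\{\tfrac12w^TH(\zeta)w-\sum_k\ip{a_k\Sigma_k^{1/2}z_k+\sqrt p\,\omega_k\mu_k}{w}+\lambda\|w\|_1\Big\},\\
t_{*k}(\epsilon)&=\arg\min_t\Big\{V(t)+\frac{(t-\rho_k-b_k\epsilon)^2}{2q_k}\Big\},\qquad
u_{*k}(\epsilon)=\frac{t_{*k}-\rho_k-b_k\epsilon}{q_k}.
\end{align*}
Consider the equations
\begin{equation}\label{fp}
\begin{aligned}
a_k^2&=\alpha_k\E u_{*k}^2,&\omega_k&=\alpha_k\E u_{*k},&\zeta_k&=-\alpha_k\E(u_{*k}\epsilon)/b_k,\\
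b_k^2&=\E\, w_*^T\Sigma_kw_*/p,&\rho_k&=\E\,\mu_k^Tw_*/\sqrt p,&q_k&=\E\, z_k^T\Sigma_k^{1/2}w_*/(pa_k).
\end{aligned}
\end{equation}
For $m=1$ they are those of \cite{HZ}, with $a^2=\zeta_0$, $b^2=q_0$, $\rho=R\|\mu\|$ and $\omega=R_0/\|\mu\|$.

\begin{Proposition}\label{fixed}
Under (A) and (V):
\begin{itemize}
\item[(a)] System (\ref{fp}) has exactly one solution. Its entries are bounded, and $a_k,b_k,\zeta_k,q_k$ are bounded away from zero, by constants depending only on $C_0$ and $V$.
\item[(b)] The statistics $\hat a_k,\hat\omega_k,\hat b_k,\hat\zeta_k$ and $\mu_k^T\hat w/\sqrt p$ differ from $a_k,\omega_k,b_k,\zeta_k$ and $\rho_k$ by $O_P(p^{-1/2})$.
\end{itemize}
\end{Proposition}

The next corollary contains Proposition 1 and Corollary 1 of \cite{HZ} for the losses in (V).

\begin{corollary}\label{c1}
On an enlarged probability space there is $z\sim N(0,I_{mp})$ such that, with probability tending to one, (\ref{rep}) holds with $z_k$ in place of $Z_k$. With the deterministic solution of (\ref{fp}),
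\[
\Big\|\hat w+H(\zeta)^{-1}\sigma-H(\zeta)^{-1}\sum_k\big(\sqrt p\,\omega_k\mu_k+a_k\Sigma_k^{1/2}z_k\big)\Big\|=O_P(1).
\]
The accuracy of the fitted classifier on a new observation from group $k$ is $\Phi(\rho_k/b_k)+O_P(p^{-1/2})$, where $\Phi$ is the standard normal distribution function.
\end{corollary}

We now turn to variable selection. The hypotheses are $(\Sigma_k^{-1}\mu_k)_j=0$, and the statistics are
\[
T_k=\hat a_k^{-1}\Big\{\hat\zeta_k\hat w+p^{-1/2}\Sigma_k^{-1}\sum_{I_k}u_iy_ix_i\Big\}.
\]
For $m=1$, the target $\Sigma^{-1}\mu$ is the Bayes direction and $T=\hat\zeta\bar w/\hat a$.

\begin{corollary}\label{c2}
The joint law of $T_k-(\sqrt p\,\hat\omega_k/\hat a_k)\Sigma_k^{-1}\mu_k$, $k\le m$, is within $o(1)$ in total variation of that of independent $N(0,\Sigma_k^{-1})$ vectors. In particular, the vector of all null coordinates of $(T_k)$ is within $o(1)$ of the corresponding centered Gaussian vector.
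\end{corollary}

Maxima, sums of squares, higher criticism and step-down rules applied to the null coordinates can therefore all be calibrated from the Gaussian model. No continuity of the procedure is needed.

\section{Implementation}

The procedure does not require solving (\ref{fp}), which involves the unknown means. It has three steps.
\begin{itemize}
\item Solve (\ref{fit}) and record $S$, $t$ and $u$.
\item Draw $\hat\zeta$ from (\ref{pi}), a log-concave density in one or two variables.
\item Form $\bar w$ and $T_k$.
\end{itemize}
The proof of Proposition \ref{nec} below shows that (\ref{pi}) is within $o_P(1)$ in total variation of its normal approximation at the mode $\zeta^\circ$. That approximation can be used for the draw. For $m=1$ it is explicit:
\[
\Delta=\big(\hat C^2+4\hat b^2\hat D|S|/p\big)^{1/2},\qquad
\zeta^\circ=\frac{\Delta-\hat C}{2\hat b^2},\qquad
\hat\zeta\sim N\Big(\zeta^\circ,\frac{\hat D\zeta^\circ}{p\Delta}\Big).
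\]
No second derivative of the loss appears, so the same formula serves logistic regression and the support vector machine.

\section{The role of the random adjustment}

The draw changes $\zeta^\circ$ by an amount of order $p^{-1/2}$, and so changes $Z$ by a vector of length of order one. This is enough to matter.

\begin{Proposition}\label{nec}
Let $Z^\circ$ be defined by (\ref{Z}) with $\zeta^\circ$ in place of $\hat\zeta$. Under (A) and (V), no subsequence of $(\|Z_1^\circ\|^2-p)/\sqrt{2p}$ converges in law to $N(0,1)$. Hence the total variation distance from $Z^\circ$ to $N(0,I_{mp})$ stays bounded away from zero.
\end{Proposition}

Thus $\zeta^\circ$ is a root-$p$ consistent estimate of $\zeta$ for which the chi-square pivot is invalid. The draw restores the missing variance.

\section{Discussion}

We have shown that $m$ random scalars make the de-biased classifier Gaussian in total variation. As in \cite{HZ}, the covariances are taken as known. In that situation the class means already give exact pivots for $\mu_k$, so we make no efficiency claim. The value of (\ref{rep}) is that $\bar w$ and $\hat\zeta$ determine the fitted classifier, including its support. We give no rate in Proposition \ref{main}, and (V) excludes the exponential loss. Rates and estimated covariances are natural next questions.

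\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}

Constants $c,C>0$ depend only on $C_0$ and $V$. We write $\varphi_Q$ for the $N(0,Q)$ density and $P_e^\perp=I-ee^T$. Two known facts are used.
\begin{itemize}
\item[(F1)] If $z$ is standard Gaussian and $f$ is a Lipschitz vector field, then $\delta(f)=\ip zf-\operatorname{div}f$ is centered and $\E\delta(f)^2=\E\|f\|^2+\E\tr\{(\nabla f)^2\}$ \cite{BZ21}.
\item[(F2)] If $L$ is a sum of independent Bernoulli variables and has variance $v>0$, then $\sup_j|P(L=j)-\varphi_v(j-\E L)|\le C/v$. This is Platonov's bound; see \cite{Pit}.
\end{itemize}

\subsection*{Auxiliary equations}

Let $A$ have rows $y_ix_i^T$. Its blocks are $A_k=\one\mu_k^T+G_k\Sigma_k^{1/2}$, where the $G_k$ are independent standard Gaussian matrices. A \emph{state} is a quadruple $(w,\sigma,u,t)$ with $\sigma\in\lambda\partial\|w\|_1$ and $u_i\in-\partial V(t_i)$. It solves (\ref{fit}) when
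\[
\cE_0:=\big(\sigma-A^Tu/\sqrt p,\ Aw/\sqrt p-t\big)=0.
\]
States are parametrized by $s=(w+\sigma,u-t)\in\R^{p+n}$, and all four components are $1$-Lipschitz in $s$.

The space splits into finitely many boxes with nonempty interior, on each of which $(w,u)$ agrees with a $C^1$ function of $s$. Its derivative $T$ is diagonal. The entry for $w_j$ is $\one\{j\in S\}$. The entry $T_i$ for $u_i$ is $V''(t_i)/(1+V''(t_i))$ for a smooth loss. For the hinge loss it is $\one\{i\in M\}$, where $M=\{i:0<u_i<1\}$.

Take $g_k\in\R^p$ and $h_k\in\R^{n_k}$, and let $\gamma$ be the standard Gaussian law of $(g,h)$. Write $u_k,t_k$ for the blocks of $u,t$. Put $\theta_k=\Sigma_k^{1/2}w$, $e_k=\theta_k/\|\theta_k\|$ and $d_k=u_k/\|u_k\|$. The \emph{parameters} of a state are
\[
a_k=\frac{\|u_k\|}{\sqrt p},\quad \omega_k=\frac{\one^Tu_k}p,\quad \zeta_k=-\frac{\ip{h_k}{u_k}}{pb_k},\quad
b_k=\frac{\|\theta_k\|}{\sqrt p},\quad \rho_k=\frac{\mu_k^Tw}{\sqrt p},\quad q_k=\frac{\ip{g_k}{\theta_k}}{pa_k}.
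\]
Define $\cE$ as $\cE_0$ with $A_k$ replaced by $\hat A_k=\one\mu_k^T+(d_kg_k^T+h_ke_k^T)\Sigma_k^{1/2}$. The equation $\cE=0$ reads
\begin{equation}\label{aux}
\sigma+H(\zeta)w=\iota:=\sum_k\big(a_k\Sigma_k^{1/2}g_k+\sqrt p\,\omega_k\mu_k\big),\qquad t_k-q_ku_k=b_kh_k+\rho_k\one .
\end{equation}
For two states, the terms involving $\hat A$ and $\hat A'$ in the left side below add up to $\{u^T(\hat A-\hat A')w'-u'^T(\hat A-\hat A')w\}/\sqrt p$. Expanding this gives
\begin{multline}\label{mono}
\ip{\cE-\cE'}{(w-w',u-u')}=\ip{\sigma-\sigma'}{w-w'}+\ip{t'-t}{u-u'}\\
+\frac12\sum_k\Big\{(q_k+q_k')\|u_k\|\|u_k'\|\|d_k-d_k'\|^2+(\zeta_k+\zeta_k')\|\theta_k\|\|\theta_k'\|\|e_k-e_k'\|^2\Big\}.
\end{multline}
Every term on the right is nonnegative when all $\zeta$'s and $q$'s are positive.

Finally, fix a compact interval $J$ of values of $u_i-t_i$ on which $t_i\ge c$ and $t_i$ is a Lipschitz function of $u_i$. For the hinge loss take $J=[-1,0]$. For a smooth loss, $V'(0)<0=V'(\infty)$, so $V''\ge c$ on some compact interval in $(0,\infty)$, which supplies $J$.

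\subsection*{Proof of Proposition \ref{fixed}(a)}

For square-integrable functions $w(z)$ and $t(\epsilon)$, put $|w|^2=\E\|w\|^2/p$ and $|t|^2=\E t^2$. Let $\rho_k=\E\mu_k^Tw/\sqrt p$, $\Gamma_k=\E z_k^T\Sigma_k^{1/2}w/p$ and $\tilde t_k=\rho_k+b_k\epsilon$. Consider the convex program
\[
\min_{w,\,t_k,\,b_k}\ \frac\lambda p\E\|w\|_1+\sum_k\alpha_k\E V(t_k)
\quad\text{subject to}\quad|\Sigma_k^{1/2}w|\le b_k,\quad\sqrt{\alpha_k}\,|t_k-\tilde t_k|\le\Gamma_k .
\]
Truncating the coordinates of $\Sigma_k^{1/2}z_k$ at a level $\tau$ gives
\begin{equation}\label{trunc}
\Gamma_k\le\tau\,\E\|w\|_1/p+o_\tau(1)|w|\qquad(\tau\to\infty).
\end{equation}
At feasible points $|\rho_k|\le Cb_k$, so $P(\tilde t_k\le-b_k)\ge c$. Also $V(t)\ge|V'(0)|\max(-t,0)$. If the objective is at most its value at the origin, then $\E\|w\|_1\le Cp$ and
\[
C\ge\E V(t_k)\ge cb_k-C\tau-o_\tau(1)b_k .
\]
Thus $b_k,|w|,|t_k|\le C$, and a minimizer exists by weak compactness.

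\emph{Existence.} Slater's condition holds at $w=\sum_k\Sigma_k^{-1/2}z_k$, $t_k=\tilde t_k$ and large $b_k$. Let $\nu_k,a_k\ge0$ be the multipliers of the two constraints. Stationarity gives $\sigma\in\lambda\partial\|w\|_1$ and $u_k\in-\partial V(t_k)$ with
\[
\sigma+\sum_k\nu_k\Sigma_k^{1/2}f_k=\iota,\qquad\nu_k=-\alpha_k\E(u_k\epsilon),\qquad\sqrt{\alpha_k}\,|u_k|\le a_k .
\]
Here $f_k$ is a subgradient of $|\cdot|$ at $\Sigma_k^{1/2}w$, and $\iota$ is as in (\ref{aux}) with $g=z$ and $\omega_k=\alpha_k\E u_k$. If $a_k>0$, then $t_k-\tilde t_k=q_ku_k$ for some $q_k\ge0$. If also $\Gamma_k>0$, then $\sqrt{\alpha_k}|u_k|=a_k$ and $\Gamma_k=q_ka_k$.

Suppose $w=0$. Then $t_k=b_k\epsilon$, so $u_k\ne0$ and $a_k>0$. Moreover $\nu_k=0$, by slackness if $b_k>0$ and because $u_k$ is constant if $b_k=0$. The bounded vector $\sigma$ would equal the Gaussian vector $\iota$, which is impossible. So $w\ne0$ and all $b_k>0$.

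If $a_k>0$, then $u_k$ is a nonconstant nonincreasing function of $\epsilon$. Hence $\nu_k>0$ and $b_k=|\Sigma_k^{1/2}w|$. If $a_k=0$, then $u_k=0$ and $\nu_k=0$. Not all $a_k$ vanish, since $\sigma\neq0$. With $\zeta_k=\nu_k/b_k$ we therefore have $H=H(\zeta)\succ0$ and $w=w_*(z)$. Stein's lemma gives
\begin{equation}\label{gam}
\Gamma_k=a_k\,\E\tr\big\{(\Sigma_k)_{SS}(H_{SS})^{-1}\big\}/p .
\end{equation}
If $a_k=0$, then $\Gamma_k=0$ and $t_k=\tilde t_k$, which contradicts $u_k=0$. So all $a_k,\Gamma_k,q_k,\zeta_k$ are positive, and (\ref{fp}) holds.

\emph{Bounds.} Put $a=\max_k a_k$ and $b=|w|\asymp b_k$. Since $|u_k|\le C(1+|t_k|)$, we have $a\le C$. Next, $\lambda\E\|w\|_1\le\E\ip\iota w\le Cpab$, so (\ref{trunc}) gives $|t_k-\tilde t_k|\le\{C\tau a+o_\tau(1)\}b$. If $a$ is small enough, Chebyshev's inequality gives $P(t_k\le0)\ge c$, and hence $a_k\ge c$. So $a\ge c$ in every case.

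Each coordinate of $Hw=\iota-\sigma$ is within $\lambda$ of a Gaussian variable of variance at least $c$. Therefore
\begin{equation}\label{var}
\|H\|^2\sum_j\operatorname{Var}(w_j)\ge cp ,
\end{equation}
and so $\max_k\nu_k\ge c$. Also $\nu_k\le Ca_k\le C$. If $b$ tended to zero, then $|t_k|\le Cb$ would force $u_k\to-V'(0)$ in $L^2$, and hence $\nu_k\to0$. Thus $b\ge c$ and $cI\preceq H\preceq CI$.

The Gaussian Poincar\'e inequality and (\ref{var}) now give $\E|S|\ge cp$. By (\ref{gam}), $q_k\asymp1$. Finally, $a_k$ and $\zeta_k$ are positive continuous functions of $(\alpha_k,\rho_k,b_k,q_k)$, which ranges over a compact set.

\emph{Uniqueness.} A solution of (\ref{fp}) solves (\ref{aux}) with $g_k=z_k$ and $h_k=\epsilon$, for the inner products $\E\ip\cdot\cdot$ and $n_k\E(\cdot\,\cdot)$. Identity (\ref{mono}) holds in these spaces. For two solutions it gives $w'=c_0w$, $t'=c_0t$, $u_k'=c_ku_k$ and $\E(t_k'-t_k)(u_k-u_k')=0$. For a smooth loss the last equality forces $u'=u$. For the hinge loss $c_k=1$, because both $u_k$ and $u_k'$ have maximum $1$. With positive probability $u_k-t_k$ is interior to $J$, where $u_k$ determines $t_k\neq0$. Hence $c_0=1$. \qed

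\subsection*{Solving the auxiliary equations}

From now on a star marks the solution of (\ref{fp}). Let $s_*(g,h)$ be the state with $w=w_*(g)$, $\sigma=\iota_*-H(\zeta_*)w$ and $(u_i,t_i)=(u_{*k}(h_i),t_{*k}(h_i))$ for $i\in I_k$. It is $C$-Lipschitz in $(g,h)$. By the Poincar\'e inequality, its parameters differ from the starred values by $O_P(p^{-1/2})$ under $\gamma$. Hence $\|\cE(s_*)\|=O_P(1)$.

Let $\cG$ be the open set of $(g,h)$ on which the following hold.
\begin{itemize}
\item We have $\|g\|^2+\|h\|^2<2(mp+n)$, and the parameters of $s_*$ are at distance less than $c_2$ from the starred values.
\item More than $c_3p$ of the numbers $u_{*i}-t_{*i}$ lie in the open middle third of $J$.
\item For the hinge loss, more than $c_3p$ of these numbers in each group exceed $1$.
\end{itemize}
Let $\mathcal B$ be the open ball of radius $c_1\sqrt p$ about $s_*$. We choose $c_3$ so that the expected counts exceed $2c_3p$, then $c_1$ small, then $c_2$ small. Then $\gamma(\cG)\to1$.

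\begin{lemma}\label{stab}
For $(g,h)\in\cG$ and $s,s'\in\overline{\mathcal B}$, we have $\|s-s'\|\le C\|\cE(s)-\cE(s')\|$. There is a unique zero $s(g,h)$ of $\cE$ in $\mathcal B$. It satisfies $\|s-s_*\|\le C\|\cE(s_*)\|$ and is $C$-Lipschitz on $\cG$.
\end{lemma}

\begin{proof}
On $\overline{\mathcal B}$ we have $a_k,b_k,\zeta_k,q_k\asymp1$, $\|\hat A\|\le C\sqrt p$ and $\|\cE\|\le Cc_1\sqrt p$. Put
\[
\vartheta^2=\|\cE-\cE'\|\,\|s-s'\|+\|\cE-\cE'\|^2.
\]
By (\ref{mono}), $\sqrt p\,\|d_k-d_k'\|$ and $\sqrt p\,\|e_k-e_k'\|$ are $O(\vartheta)$. So is $\|\hat A-\hat A'\|$.

For a smooth loss, $\|u-u'\|^2\le C\ip{t'-t}{u-u'}\le C\vartheta^2$. For the hinge loss, $u_k-u_k'=(1-a_k'/a_k)u_k+O(\vartheta)$, and $u_i=u_i'=1$ for at least $cp$ indices in each group. So again $\|u-u'\|\le C\vartheta$.

With $\varsigma=1-b_1'/b_1$, we have
\[
w-w'=\varsigma w+O(\vartheta),\qquad t-t'=\varsigma\hat Aw/\sqrt p+O(\vartheta).
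\]
For at least $c_3p/2$ indices, both $u_i-t_i$ and $u_i'-t_i'$ lie in $J$. On these indices $t-t'$ has norm at most $C\|u-u'\|$. On the same indices $\hat Aw/\sqrt p=t+O(c_1\sqrt p)$ has norm at least $c\sqrt p$. Thus $\sqrt p\,|\varsigma|\le C\vartheta$. It follows that $w-w'$, $t-t'$ and then $\sigma-\sigma'$ are $O(\vartheta)$. So $\|s-s'\|\le C\vartheta$, which gives the first claim.

By invariance of domain, $\cE(\mathcal B)$ contains the ball of radius $c_1\sqrt p/C$ about $\cE(s_*)$. This ball contains $0$ because $\|\cE(s_*)\|\le Cc_2\sqrt p$. For the Lipschitz bound, take two points of $\cG$. If they are within a small multiple of $\sqrt p$, both zeros lie in one ball $\mathcal B$; apply the first claim, noting that $\cE$ is $C$-Lipschitz in $(g,h)$. Otherwise use $\|s\|\le C\sqrt p$.
\end{proof}

All unstarred quantities below are evaluated at $s(g,h)$. The parameters are $(C/\sqrt p)$-Lipschitz on $\cG$. Under $\gamma$ they are within $O_P(p^{-1/2})$ of the starred values, and $\|s-s_*\|=O_P(1)$. We use the notation
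\begin{gather*}
\xi_k=\ip{g_k}{e_k}=\frac{\sqrt p\,q_ka_k}{b_k},\qquad \eta_k=-\ip{h_k}{d_k}=\frac{\sqrt p\,\zeta_kb_k}{a_k},\qquad r_k=\xi_k\eta_k,\qquad\kappa_k=\xi_k+\eta_k,\\
\psi_k=\frac{\omega_k}{\sqrt{\alpha_k}\,a_k},\qquad\chi_k=1-\psi_k^2,\qquad W_k=\frac{\one^Th_k}{\sqrt{n_k}} .
\end{gather*}
With $H=H(\zeta)$, also put
\begin{gather*}
P_k=\zeta_kH_{SS}^{-1/2}(\Sigma_k)_{SS}H_{SS}^{-1/2},\qquad\df_k=\tr P_k,\qquad\Omega_{kl}=\delta_{kl}\df_k-\tr P_kP_l,\\
\beta_i=\frac{q_kT_i}{1-T_i+q_kT_i}\ \ (i\in I_k),\qquad v_k=\sum_{I_k}\beta_i(1-\beta_i),\qquad X_k=r_k-\df_k,\qquad Y_k=\sum_{I_k}\beta_i-r_k .
\end{gather*}
Note that $0\preceq\Omega\preceq\diag(\df)$. For $m=1$, $\Omega=0$. For $m=2$, the rows of $\Omega$ sum to zero and $\Omega_{11}\asymp|S|$. Since $u_{*k}$ is nonconstant, $\chi_{*k}\ge c$.

\subsection*{The density of the studentized vector}

Differentiating on a box gives $\partial_s\cE=I-T+\{B+N(\zeta,q)\}T$, where
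\[
B=\frac1{\sqrt p}\begin{pmatrix}0&-\hat A^T\\\hat A&0\end{pmatrix},\qquad
N(\zeta,q)=\diag\Big(\sum_k\zeta_k\Sigma_k^{1/2}P_{e_k}^\perp\Sigma_k^{1/2},\ q_1P_{d_1}^\perp,\dots,q_mP_{d_m}^\perp\Big).
\]
By Lemma \ref{stab} and continuity up to the boundary of the box, this matrix is invertible. Regard its determinant as a polynomial in the arguments of $N$:
\[
\cP(\zeta,q)=\sum_{j,l\in\mathbb N^m}c_{jl}\,\zeta^jq^l .
\]

\begin{lemma}\label{count}
On $\cG$, the numbers $c_{jl}\zeta^jq^l/\cP(\zeta,q)$ form the law of a pair $(K,L)$. This law is a mixture of laws with the following properties.
\begin{itemize}
\item $K,L_1,\dots,L_m$ are independent, and $\sum_kK_k$ is a constant equal to $|S|+O(1)$.
\item $K_1$ is a sum of independent Bernoulli variables, with mean $\df_1+O(1)$ and variance $\Omega_{11}+O(1)$.
\item $L_k$ is such a sum, with mean $r_k+Y_k+O(1)$ and variance $v_k+O(1)$.
\item For the hinge loss, $L$ is constant and $\sum_k(K_k-L_k)=|S|-|M|$.
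\end{itemize}
\end{lemma}

\begin{proof}
We have $\cP=\det\{I-T+T^{1/2}(N+B)T^{1/2}\}$. Coordinates on which $T$ vanishes drop out. The symmetric part is block diagonal. Each block combines at most two positive semidefinite matrices, with coefficients $\zeta_k$, or $1$ and $q_k$. Such a pair can be diagonalized by a congruence.

Up to a positive factor, then, $\cP=\det\{\diag(x)+B'\}$. Here $B'$ is skew of rank at most $6m$, and each $x_i$ is a nonnegative combination of $\zeta_1,\dots,\zeta_m$, or of $1$ and one $q_k$. Expand
\[
\det\{\diag(x)+B'\}=\sum_F\det(B'_{FF})\prod_{i\notin F}x_i .
\]
The minors are nonnegative and vanish for $|F|>6m$. Each nonzero product, once normalized, generates independent Bernoulli variables. This gives the mixture.

The Bernoulli parameters are generalized eigenvalues of the pairs of quadratic forms. On a subspace of codimension at most two, each pair agrees with the pair obtained by omitting the projections $P^\perp$. The generalized eigenvalues of the latter pairs are the eigenvalues of $P_1$ and the numbers $\beta_i$. By interlacing, the sums of the parameters and of their squares differ by $O(1)$.

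For the hinge loss, the $x_i$ indexed by $M$ are multiples of a $q_k$. Moreover $B'$ links only $S$ with $M$, so a contributing $F$ meets these two sets equally often.
\end{proof}

Now start from the data, with the state $s$ of the estimator and the draw $\hat\zeta$. Put $\eta_k=\sqrt p\,\hat\zeta_k\hat b_k/\hat a_k$. Its conditional density, which depends only on $s$, is denoted by $\varpi(\eta)$. Define
\begin{equation}\label{gh}
g_k=G_k^Td_k+\eta_ke_k,\qquad h_k=G_ke_k-(d_k^TG_ke_k+\eta_k)d_k .
\end{equation}
Then $g_k=Z_k$. Also $s$ solves (\ref{aux}) for this $(g,h)$, with $\zeta=\hat\zeta$.

\begin{lemma}\label{dens}
On the event that $(g,h)\in\cG$ and $s=s(g,h)$, the pair (\ref{gh}) has $\gamma$-density
\begin{equation}\label{D}
\mathcal D=(2\pi)^{m/2}\,\varpi(\eta)\sum_j\frac{P(K=L=j)}{\prod_ke^{-r_k}r_k^{j_k}/j_k!}.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $e$, let the columns of $U(e)$ be an orthonormal basis of $e^\perp$, chosen piecewise smoothly. For a fixed state, let $O(s)$ be the linear map sending $\mathsf w=(g,h,\Gamma)$, with $\Gamma_k\in\R^{(n_k-1)\times(p-1)}$, to
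\[
G_k=d_kg_k^T+h_ke_k^T+U(d_k)\Gamma_kU(e_k)^T,\qquad\eta_k=-\ip{h_k}{d_k}.
\]
It has $|\det O|=1$, its inverse yields (\ref{gh}), and
\begin{equation}\label{intertwine}
\cE_0(s;O(s)\mathsf w)=\cE(s;\mathsf w)\quad\text{for all }s,\mathsf w.
\end{equation}
For $(g,h)\in\cG$, set $\mathcal T(\mathsf w)=O(s(g,h))\mathsf w$. By the implicit function theorem on each box, $\mathcal T$ agrees with a $C^1$ map on each of countably many Borel pieces. So the area formula applies.

The preimages of $(G,\eta)$ correspond to those solutions $s$ of $\cE_0=0$ for which (\ref{gh}) lies in $\cG$ and $s\in\mathcal B$. This is an open condition on $s$, and the solutions of $\cE_0=0$ form a convex set. If there were a preimage and a second solution, there would thus be uncountably many preimages. By the area formula this happens only on a null set. So almost every point of the image has one preimage, whose state is the estimator.

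Let $\mathsf Y=\partial_s\{O(s)\mathsf w\}$, so that $\nabla\mathcal T=O+\mathsf Y\nabla s$. Differentiating (\ref{intertwine}), and using $\nabla s=-(\partial_s\cE)^{-1}\partial_{\mathsf w}\cE$, gives
\[
\nabla s\,O^{-1}\mathsf Y=(\partial_s\cE)^{-1}\partial_s\cE_0-I .
\]
By Sylvester's identity, $|\det\nabla\mathcal T|=\det(\partial_s\cE_0)/\cP(\zeta,q)$. Here $\partial_s\cE_0$ is $\partial_s\cE$ with $N$ replaced by the skew matrix built, like $B$, from the blocks $U(d_k)\Gamma_kU(e_k)^T\Sigma_k^{1/2}$. Its determinant is nonnegative, by the symmetrization used in Lemma \ref{count}.

For a standard Gaussian matrix $\Gamma$ and fixed matrices $\mathsf M,U_1,U_2$,
\[
\E\det(\mathsf M+U_1\Gamma U_2^T-U_2\Gamma^TU_1^T)=\sum_jj!\,[x^jy^j]\det(\mathsf M+xU_1U_1^T+yU_2U_2^T),
\]
where $[x^jy^j]$ extracts a coefficient. To see this for invertible $\mathsf M$, apply Sylvester's identity and the Cauchy--Binet formula. Distinct minors of $\Gamma$ are uncorrelated, and a minor of order $j$ has second moment $j!$. The general case follows by continuity. Applying this to each group in turn gives
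\[
\E_\Gamma\det\partial_s\cE_0=\sum_jc_{jj}\prod_kj_k!\,p^{-j_k}.
\]
Finally, $\|G_k\|_F^2=\|g_k\|^2+\|h_k\|^2+\|\Gamma_k\|_F^2-2r_k$. So the Gaussian density of $G$ is $\prod_k\sqrt{2\pi}\,e^{r_k}$ times that of $\mathsf w$. The area formula, integration over $\Gamma$ and the relation $r_k=p\zeta_kq_k$ give (\ref{D}).
\end{proof}

\subsection*{Separating the two sources of randomness}

The variables $X$ and $Y$ each depend on both $g$ and $h$. The next lemma removes this dependence at the scale $\sqrt p$.

\begin{lemma}\label{lin}
Under $\gamma$,
\[
X=X_*(g)+o_P(\sqrt p),\quad Y=Y_*(h)+o_P(\sqrt p),\quad\Omega=\Omega_*(g)+o_P(p),\quad v=v_*+o_P(p),
\]
where $X_*=O_P(\sqrt p)$ and $v_*$ is deterministic. For a smooth loss $v_{*k}\asymp p$, and for the hinge loss $v_*=0$. The pairs $(Y_{*k}/\sqrt p,W_k)$ are independent, centered and asymptotically normal. With starred constants,
\[
\operatorname{Var}Y_{*k}=\xi_k\kappa_k-v_k,\qquad\operatorname{Cov}(Y_{*k},W_k)=\xi_k\psi_k,\qquad\operatorname{Var}W_k=1 .
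\]
\end{lemma}

\begin{proof}
We first compare $S$ with the support $S_*$ of $w_*$. In the equation $\sigma+H(\zeta_*)w=\iota$, change only $\iota_j$, by $\dot\iota_j$, and denote the resulting increments by dots. Monotonicity gives $c\|\dot w\|^2\le\dot\iota_j\dot w_j$. Hence
\[
|\dot\iota_j|\le|\dot\sigma_j|+C|\dot\iota_j\dot w_j|^{1/2},\qquad\text{so}\qquad|\dot\iota_j|\le C|\dot w_j+\dot\sigma_j|.
\]
Given the other coordinates, $\iota_{*j}$ has a bounded density. Thus $w_{*j}+\sigma_{*j}$ lies within $\delta$ of $\pm\lambda$ with probability at most $C\delta$. Since $\|s-s_*\|=O_P(1)$, it follows that $|S\triangle S_*|=o_P(p)$.

Consequently $(H_{SS})^{-1}$, padded with zeros, differs from its starred version by a bounded matrix of rank $o_P(p)$ plus a matrix of norm $o_P(1)$. This proves the claim on $\Omega$, with $\Omega_*$ computed from $S_*$ and $\zeta_*$.

Similarly, $u_{*i}-t_{*i}$ has a bounded density, and $\beta_i$ is a bounded piecewise continuous function of $u_i-t_i$ and $q_k$. So $\sum_i(\beta_i-\beta_{*i})^2=o_P(p)$. This proves the claim on $v$, with $v_{*k}=n_k\E\beta_{*i}(1-\beta_{*i})$. For a smooth loss, the interval $J$ gives $v_{*k}\asymp p$.

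Consider the field $f=\zeta_k\theta_k/a_k$, which is $C$-Lipschitz on $\cG$, and its starred version $f_*=\zeta_{*k}\Sigma_k^{1/2}w_*(g)/a_{*k}$. We have $\ip{g_k}f=r_k$. Differentiating (\ref{aux}) on each box gives, almost everywhere,
\[
\nabla_{g_k}f=\zeta_k\Sigma_k^{1/2}(H_{SS})^{-1}\Sigma_k^{1/2}+\text{(a matrix of rank at most $3m$)}.
\]
The remainder comes from the variation of the parameters. Its norm is bounded, since the other two matrices are bounded. So $X_k=\delta(f)+O(1)$ on $\cG$, with the divergence taken in $g_k$.

Extend $f-f_*$ from $\cG$ to the whole space by Kirszbraun's theorem, and project it onto a ball of radius $C\sqrt p$. The extension $\tilde f$ is $C$-Lipschitz. Since $\gamma(\cG)\to1$, the preceding comparisons and bounded convergence give
\[
\E\|\tilde f\|^2+\E\|\nabla_{g_k}\tilde f\|_F^2=o(p).
\]
By (F1), applied conditionally on the other variables, $\delta(\tilde f)=o_P(\sqrt p)$. Take $X_{*k}=\delta(f_*)$, whose second moment is $O(p)$.

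For $Y_k$, use the field $q_ku_k/b_k$ in the variable $h_k$. Its inner product with $h_k$ is $-r_k$. Its derivative is $-\diag(\beta_i)$ plus a bounded matrix of rank at most three. The same argument gives the claim with
\[
Y_{*k}=\sum_{I_k}\big\{q_{*k}h_iu_{*k}(h_i)/b_{*k}+\beta_{*i}\big\}.
\]
This is a sum of independent identically distributed terms with bounded third moments. Stein's lemma gives $n_k\E\beta_{*i}=r_{*k}$ and the stated covariance. By (F1), the variance is $\xi_{*k}^2+n_k\E\beta_{*i}^2=\xi_{*k}\kappa_{*k}-v_{*k}$.
\end{proof}

\subsection*{Smoothing for the hinge loss}

For the hinge loss, (\ref{D}) is supported on $\{|M|=|S|\}$, an event of small $\gamma$-probability. We smooth this constraint by moves that change $|M|$ and leave the classifier fixed.

Work in the last group. Let $\tau=(\rho_m,b_m,q_m)$ and $f_i=(1-\rho_m-b_mh_i)/q_m$. By (\ref{aux}), $u_i$ is $f_i$ clipped to $[0,1]$. Let $R_\phi$ be the rotation of $\R^3$ through the angle $\phi$ about $(1,1,1)$. For a small fixed $\delta_0$, define
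\[
\Psi(f)=\big(R_{-f_3}(f_1,f_2,0),\ f_4+f_3\big)\quad\text{on}\quad
\mathcal S_0=(0.2,0.3)\times(0.6,0.7)\times(-\delta_0,0)\times(-3,-2).
\]
At $\phi=0$, the third coordinate of $R_\phi(f_1,f_2,0)$ has derivative $(f_2-f_1)/\sqrt3>0$. So $\Psi$ is a diffeomorphism onto a set $\mathcal S_1\subset(0,1)^3\times(-\infty,0)$, with bounded derivatives in both directions. It preserves $\sum f_i$, $\sum u_i$, $\sum u_i^2$ and $\sum u_if_i$, and it increases $|M|$ by one.

Fix a small $\varepsilon>0$ and $\lfloor\varepsilon p\rfloor$ disjoint quadruples of indices in $I_m$. A quadruple is \emph{active} if its $f$-values lie in $\mathcal S_0\cup\mathcal S_1$. To \emph{flip} it is to apply $\Psi$ or $\Psi^{-1}$, with $\tau$ fixed. By the conservation laws, flips produce a solution of (\ref{aux}) with the same $w$, $\sigma$, parameters and $W$. They move $h$ and $s$ by at most $C\sqrt{\varepsilon p}$. If the new point is in $\cG$, the new solution is therefore the one in Lemma \ref{stab}.

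The \emph{orbit} of $(g,h)$ consists of the points reached by flips. Let $\cO$ be the set of points whose orbit lies in $\cG$ and which have at least $c\varepsilon p$ active quadruples. It is a union of orbits. For small $c$ and $\varepsilon$, the law of large numbers gives $\gamma(\cO)\to1$. Write $\E_h$ for Gaussian expectation over $h$ with $g$ fixed.

\begin{lemma}\label{swap}
Let $0\le\Xi\le C'$ be constant on orbits and vanish outside $\cO$. For fixed $\delta>0$, uniformly in $g$,
\[
\sqrt p\,\E_h\big[\Xi\,\one\{|M|=|S|\}\big]\ge(1-C\sqrt\varepsilon)\sqrt p\,\E_h\big[\Xi\,\varphi_{\delta^2p}(|M|-|S|)\big]-CC'\delta/\varepsilon-o(1).
\]
\end{lemma}

\begin{proof}
For an active quadruple, let $\mathsf j$ be the ratio of Gaussian densities after and before its flip, multiplied by the absolute Jacobian of the flip at fixed $\tau$. Then $c\le\mathsf j\le C$. Flip the active quadruples independently, with probabilities $\mathsf j/(1+\mathsf j)$. Let $\pi_F(h)$ be the probability that exactly the set $F$ is flipped, and let $\Psi_F(h)$ be the result. The map $\Psi_F$ is an involution, and by construction
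\[
\pi_F(h)\varphi_I(h)=\pi_F(\Psi_Fh)\,\varphi_I(\Psi_Fh)\,|\det\partial_h\Psi_F|,
\]
where $\partial_h$ holds $\tau$ fixed.

The full Jacobian has the extra factor $\det\{I_3+\nabla\tau\,(\partial_h\Psi_F)^{-1}\partial_\tau\Psi_F\}$. This is $1+O(\sqrt\varepsilon)$, because $\|\nabla\tau\|\le C/\sqrt p$ and $\|\partial_\tau\Psi_F\|\le C\sqrt{\varepsilon p}$. Change variables for each $F$ and sum. It follows that averaging over the random flips changes the expectation of any nonnegative function supported on $\cO$ by a factor $1+O(\sqrt\varepsilon)$.

Under the flips, $|M|$ is a constant plus a Bernoulli sum of variance at least $c\varepsilon p$. By (F2), the averages of $\one\{|M|=|S|\}$ and $\varphi_{\delta^2p}(|M|-|S|)$ differ by at most $C\delta/(\varepsilon\sqrt p)+o(p^{-1/2})$. Apply the preceding comparison to both functions.
\end{proof}

\subsection*{Proof of Propositions \ref{main} and \ref{fixed}(b)}

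Take any sequence $R_p\to\infty$ with $R_p=o(\sqrt p)$. Let $\cG'\subset\cG$ be the set where the parameters are within $R_p/\sqrt p$ of the starred values. Then $\gamma(\cG')\to1$. We shall prove that
\begin{equation}\label{goal}
\bar{\mathcal D}(g):=\E_h[\one_{\cG'}\mathcal D]\ge1-o_P(1)\quad\text{for standard Gaussian }g .
\end{equation}
This suffices. By Lemma \ref{dens}, the law of $Z$ dominates the measure with Gaussian density $\bar{\mathcal D}$. So the distance in Proposition \ref{main} is at most $\E(1-\bar{\mathcal D})_+\to0$. Moreover, the estimator's parameters are within $R_p/\sqrt p$ of the starred values with probability at least $\E\bar{\mathcal D}\to1$. Since $R_p$ may diverge arbitrarily slowly, Proposition \ref{fixed}(b) follows.

\medskip\noindent\emph{Step 1: the density of the draw.}
By (\ref{aux}), $\hat D_k=\chi_ka_k^2$ and $\sqrt p\,\hat C_k/(a_kb_k)=\chi_k\xi_k-\eta_k-\psi_kW_k$. Hence $\varpi\propto e^{-\Theta}$, where
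\[
\Theta(\eta')=\sum_k\frac{\eta_k'^2/2+(\chi_k\xi_k-\eta_k-\psi_kW_k)\eta_k'}{\chi_k}-\log\det\Big(\sum_k\frac{\eta_k'}{\eta_k}\zeta_k\Sigma_k\Big)_{SS}.
\]
At $\eta'=\eta$,
\[
\eta_k\partial_k\Theta=U_k:=X_k-\eta_k\psi_kW_k/\chi_k,\qquad
\eta_k\eta_l\partial_{kl}\Theta=\delta_{kl}(\eta_k^2/\chi_k+\df_k)-\Omega_{kl}.
\]
Also $\nabla^2\Theta\succeq I$ everywhere, and the third derivatives are $O(p^{-1/2})$ where all $\eta_k'\asymp\sqrt p$. Put
\[
Q=\diag(\eta_k\kappa_k),\qquad\ell=\diag(\ell_k),\qquad\ell_k=1+\frac{\eta_k\psi_k^2}{\chi_k\kappa_k}.
\]
Then $\eta_k\kappa_k\ell_k=\eta_k^2/\chi_k+r_k$. Laplace's method gives, uniformly on $\cG'$ when $X/\sqrt p$ and $W$ are bounded,
\begin{equation}\label{lap}
\varpi(\eta)=(1+o(1))\,\frac{\det(Q\ell-\Omega)}{\prod_k\eta_k}\,\varphi_{Q\ell-\Omega}(U).
\end{equation}
In this formula and below, $\xi,\eta,\kappa,r,\psi,\chi$ may be given their starred values.

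\medskip\noindent\emph{Step 2: a Gaussian integral.}
Let $N\sim N(-X,\Omega)$ and define
\begin{equation}\label{F}
\mathcal F=(2\pi)^{m/2}\frac{\det(Q\ell-\Omega)}{\prod_k\eta_k}\,\varphi_{Q\ell-\Omega}(U)\ \E_N\prod_k\frac{\varphi_{v_k}(N_k-Y_k)}{\varphi_{r_k}(N_k)}.
\end{equation}
We claim that $\E_{Y,W}\mathcal F=1$ when $(Y,W)$ is exactly Gaussian with the covariance in Lemma \ref{lin}. This holds for every fixed $X$ and every $\Omega$ with $0\preceq\Omega\prec Q$. A factor $\varphi_0$ is read as a point mass.

Add independent $N(0,v_k)$ noise to $Y_k$. The sum has variance $\xi_k\kappa_k$. Given that it equals $N_k$, the variable $W_k$ has law $N(\psi_kN_k/\kappa_k,\ \chi_k\ell_k)$. The vector $U$ then has mean $X-(\ell-I)N$ and covariance $Q\ell(\ell-I)$. Furthermore,
\[
\frac{\varphi_{\xi_k\kappa_k}(x)}{\varphi_{r_k}(x)}=\frac1{\sqrt{2\pi}\,\kappa_k\,\varphi_{\eta_k\kappa_k}(x)}.
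\]
Writing $N=\Omega^{1/2}z-X$ with $z\in\R^m$, we obtain
\[
\E_{Y,W}\mathcal F=\frac{\det(Q\ell-\Omega)}{\det(Q\ell)}\int\frac{\varphi_I(z)\,\varphi_{Q\ell^2-\Omega}(\ell N-\Omega^{1/2}z)}{\varphi_{Q\ell^2}(\ell N)}\,dz .
\]
By Bayes' formula, the integrand is a normal density with fixed covariance, evaluated at $z-\Omega^{1/2}(Q\ell)^{-1}N$. This argument is affine in $z$, with determinant
\[
\det\{I-\Omega^{1/2}(Q\ell)^{-1}\Omega^{1/2}\}=\det(Q\ell-\Omega)/\det(Q\ell).
\]
The claim follows.

Let $\mathcal F_R$ be $\mathcal F$ with continuous cutoffs inserted. These equal one when $|X_k|/\sqrt p$, $|N_k|/\sqrt p$ and $|W_k|$ are at most $R$, and vanish when one of them exceeds $R+1$. By Dini's theorem, $\E_{Y,W}\mathcal F_R\to1$ as $R\to\infty$, uniformly over compact sets of the rescaled constants, $X/\sqrt p$ and $\Omega/p$. By Lemma \ref{lin}, $(X_*/\sqrt p,\Omega_*/p)$ lies in such a set with probability arbitrarily close to one. Here we use $\Omega\preceq\diag(\df)$, $\df_k=r_k+O_P(\sqrt p)$ and $Q_{kk}=r_k+\eta_k^2$.

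\medskip\noindent\emph{Step 3: smooth losses.}
In (\ref{D}), keep only the terms with $j-r=O(\sqrt p)$. By Stirling's formula, the denominator is $(1+o(1))\prod_k\varphi_{r_k}(j_k-r_k)$. Within each component of the mixture in Lemma \ref{count}, (F2) gives
\[
P(L_k=j_k)=\varphi_{v_k}(j_k-r_k-Y_k)+O(1/p).
\]
In the same component, $K-r$ is independent of $L$ and is asymptotically $N(-X,\Omega)$ at the scale $\sqrt p$. Together with (\ref{lap}), this gives $\one_{\cG'}\mathcal D\ge\mathcal F_R-o_P(1)$.

The function $\mathcal F_R$ is bounded and uniformly continuous in the rescaled variables. By Lemma \ref{lin}, we may replace its arguments by $X_*(g)$, $\Omega_*(g)$, $Y_*(h)$ and $v_*$, at a cost that vanishes in $L^1(\gamma)$. Now integrate over $h$, use the central limit theorem for $(Y_*,W)$, and let $R\to\infty$. Step 2 gives (\ref{goal}).

\medskip\noindent\emph{Step 4: the hinge loss.}
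Here $|M|-|S|=\sum_k(X_k+Y_k)$. By Lemma \ref{count}, (F2) and Stirling's formula, the sum in (\ref{D}) equals $(1+o(1))\one\{|M|=|S|\}$ times
\[
\frac1{\varphi_{r_1}(X_1)}\quad(m=1),\qquad\qquad
\frac{\varphi_{\Omega_{11}}(X_1+Y_1)}{\varphi_{r_1}(Y_1)\,\varphi_{r_2}(X_1+X_2+Y_1)}\quad(m=2).
\]
This is uniform on $\cG'$ when the displayed arguments and $X$ are $O(\sqrt p)$.

These expressions, the right side of (\ref{lap}) and the set $\cG'$ are unchanged by flips. So are the cutoffs of Step 2, taken at $N=-X$ for $m=1$ and at $N=(Y_1,-X_1-X_2-Y_1)$ for $m=2$. Thus
\[
\one_{\cG'}\mathcal D\ge(1-o(1))\sqrt p\ \Xi\,\one\{|M|=|S|\},
\]
where $\Xi$ satisfies the conditions of Lemma \ref{swap} with a bound $C'$ depending on $R$.

That lemma replaces the indicator by $\varphi_{\delta^2p}(|M|-|S|)$. On $\cO\cap\cG'$ the resulting function is $\mathcal F_R$ with $v_m=\delta^2p$ and, when $m=2$, with $v_1=0$. It is bounded and uniformly continuous in the rescaled variables, so the argument of Step 3 applies to it. As $\delta\to0$, its Gaussian integral tends to the truncated integral of Step 2 with $v=0$. Letting $p\to\infty$, $\delta\to0$, $R\to\infty$ and $\varepsilon\to0$, in this order, proves (\ref{goal}). \qed

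\subsection*{Proof of Corollaries \ref{c1} and \ref{c2}}

A maximal coupling and Proposition \ref{main} give $z$ with $P(Z=z)\to1$. In the identity
\[
H(\hat\zeta)\hat w+\sigma=\sum_k\big(\sqrt p\,\hat\omega_k\mu_k+\hat a_k\Sigma_k^{1/2}z_k\big),
\]
replace the coefficients by their starred values. Each changes by $O_P(p^{-1/2})$ and multiplies a vector of norm $O_P(\sqrt p)$. This proves the displayed bound. The accuracy on group $k$ equals $\Phi\{\mu_k^T\hat w/(\sqrt p\,\hat b_k)\}$, to which Proposition \ref{fixed} applies. Corollary \ref{c2} follows from $T_k-(\sqrt p\,\hat\omega_k/\hat a_k)\Sigma_k^{-1}\mu_k=\Sigma_k^{-1/2}Z_k$. \qed

\subsection*{Proof of Proposition \ref{nec}}

We work under the law of the data. Let $\eta^\circ$ be the mode of $\varpi$. Since $\nabla^2\Theta\succeq I$, we have $\eta-\eta^\circ=O_P(1)$. The proof of Proposition \ref{fixed}(b) shows that, with probability tending to one, $\xi_k\asymp\eta_k\asymp\sqrt p$ and $\chi_k\ge c$. The derivative bounds of Step 1 therefore hold at $\eta^\circ$. By Laplace's method, the conditional law of $\eta-\eta^\circ$ given the data is within $o_P(1)$, in total variation, of a centered normal law with covariance between $cI$ and $I$.

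Now $Z_1=Z_1^\circ+(\eta_1-\eta_1^\circ)e_1$ and $\ip{Z_1}{e_1}=\xi_1$. Hence
\[
\frac{\|Z_1\|^2-p}{\sqrt{2p}}=\frac{\|Z_1^\circ\|^2-p}{\sqrt{2p}}+\sqrt2\,\frac{\xi_{*1}}{\sqrt p}\,(\eta_1-\eta_1^\circ)+o_P(1).
\]
The left side converges to $N(0,1)$ by Proposition \ref{main}. Suppose that the first term on the right did so along a subsequence. In a joint subsequential limit, the second term is conditionally centered given the first and has variance at least $c$. The sum would then have variance at least $1+c$, a contradiction. \qed

\end{document}
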